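\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\inj}{\operatorname{inj}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\supp}{\operatorname{supp}}
\title{Graph approximations to the Laplacian spectra without curvature bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider closed connected Riemannian $n$-manifolds with injectivity radius at least $i_0$ and volume at most $V_0$, with no assumption on the curvature. We prove that each eigenvalue of the Laplace--Beltrami operator is approximated by eigenvalues of weighted graph Laplacians uniformly over this class. Each eigenvalue is also continuous under Gromov--Hausdorff convergence of such manifolds, including convergence to singular limits. The main new estimate bounds the volume of every ball of radius $r$ by $C(n,i_0,V_0)r^n$, and it leads to a uniform Poincar\'e inequality. The results extend to spaces with boundary and gluing loci, provided that two-sided volume bounds and a Poincar\'e inequality are assumed and the injectivity radius is controlled outside sets of small volume. We do not obtain a rate of convergence.
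\end{abstract}

\maketitle

\section{Introduction}

A finite net in a Riemannian manifold determines a proximity graph, and the eigenvalues of this graph are commonly used in place of those of the manifold. Since the manifold is usually unknown, one wants to choose the parameters of the graph from as little a priori information as possible. A closely related geometric question is which a priori bounds force the spectrum to depend continuously on the distance function.

Burago, Ivanov and Kurylev \cite{BIK} proved an approximation theorem for arbitrary nets in closed manifolds, with constants depending on the sectional curvature, the diameter and the injectivity radius. Lu \cite{Lu} extended it to manifolds with boundary and to spaces glued out of manifolds, using in addition bounds on the derivative of the curvature and on the second fundamental form. He also asked which conditions on a metric-measure space make graph Laplacians and the $\rho$-Laplacians of \cite{BIK2} converge. Later work on random samples covers certain singular submanifolds \cite{Ai}, intersecting smooth manifolds \cite{BS}, and manifolds with Ricci curvature bounded below together with their non-collapsed limits \cite{In}. The comparison between a sampled graph and the $\rho$-Laplacian at the same scale is available in greater generality \cite{Di}. Continuity of the spectrum under measured Gromov--Hausdorff convergence is due to Fukaya \cite{Fu} for bounded sectional curvature, and to Cheeger and Colding \cite{CC} for Ricci curvature bounded below.

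The purpose of this paper is to remove the curvature hypotheses altogether. Throughout, $n\geqslant2$.

\begin{definition}
We write $M\in\mathcal M_n(i_0,V_0)$ if $M$ is a closed connected smooth Riemannian $n$-manifold with injectivity radius at least $i_0$ and volume at most $V_0$.
\end{definition}

Croke \cite[Proposition 14]{Cr} proved that $\vol B_r(x)\geqslant c(n)r^n$ for $r\leqslant i_0/2$, so this class is precompact in the Gromov--Hausdorff topology. Sormani and Wenger \cite{SW} showed that limits of oriented manifolds in the class are rectifiable. Neither fact controls the spectrum of a limit.

We use the graphs of \cite{BIK}. Let $\{x_a\}$ be a finite subset of $M$, and let $\{V_a\}$ be a Borel partition of $M$ with $V_a\subset B_\varepsilon(x_a)$ and $\mu_a=\vol V_a>0$. For $\rho>0$, the graph $\Gamma=\Gamma_{\varepsilon,\rho}$ has the Laplacian
\begin{equation}\label{graph}
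\Delta_\Gamma u(x_a)=\frac{2(n+2)}{\nu_n\rho^{n+2}}\sum_{b:\,d(x_a,x_b)<\rho}\mu_b\big(u(x_b)-u(x_a)\big),
\end{equation}
where $\nu_n$ is the volume of the Euclidean unit ball. Put $P^*u=\sum u(x_a)1_{V_a}$ and $\|u\|=\|P^*u\|_{L^2}$. The eigenvalues of $-\Delta_\Gamma$ are denoted by $\lambda_0(\Gamma)\leqslant\lambda_1(\Gamma)\leqslant\cdots$. Those of $M$ are
\begin{equation}\label{minmax}
\lambda_k(M)=\inf_{Q}\ \sup_{f\in Q\setminus\{0\}}\frac{\int|\nabla f|^2}{\int f^2},
\end{equation}
where $Q$ runs over the $(k+1)$-dimensional spaces of Lipschitz functions.

\begin{theorem}\label{T1}
For every integer $k\geqslant0$ and every $\delta>0$ there is $\rho_0=\rho_0(n,i_0,V_0,k,\delta)>0$ with the following property. If $M\in\mathcal M_n(i_0,V_0)$ and $\rho+\varepsilon/\rho<\rho_0$, then every graph $\Gamma_{\varepsilon,\rho}$ on $M$ satisfies
$$|\lambda_k(\Gamma_{\varepsilon,\rho})-\lambda_k(M)|\leqslant\delta.$$
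Moreover, let $u$ be a unit eigenvector for $\lambda_k(\Gamma_{\varepsilon,\rho})$. Then $P^*u$ is within $L^2$-distance $\delta$ of the span of the eigenfunctions of $M$ whose eigenvalues lie in $[\lambda_k(M)-\delta,\lambda_k(M)+\delta]$.
\end{theorem}

Formulas (\ref{graph}) and (\ref{minmax}) make sense on a limit space, if the volume is the Hausdorff measure $\mathcal H^n$ and $|\nabla f|$ is the pointwise Lipschitz constant.

\begin{theorem}\label{T2}
Suppose that $M_i\in\mathcal M_n(i_0,V_0)$ converge to a compact metric space $X$ in the Gromov--Hausdorff sense. Then $\lambda_k(M_i)\to\lambda_k(X)$ for every $k$. For graphs on $X$ one has $\lambda_k(\Gamma_{\varepsilon,\rho})\to\lambda_k(X)$ as $\rho+\varepsilon/\rho\to0$. In particular, each $\lambda_k$ is uniformly continuous on $\mathcal M_n(i_0,V_0)$ with respect to the Gromov--Hausdorff distance.
\end{theorem}

Under a lower Ricci bound, the theory starts from the Bishop--Gromov inequality. The next theorem takes its place here. Its first part resembles the volume comparison for nonpositive curvature, but it involves no curvature.

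\begin{theorem}\label{T3}
\textup{(1)} Let $M$ be a complete Riemannian $n$-manifold whose injectivity radius is greater than $2R$ at every point of $B_R(p)$. Then
$$\frac{\vol B_r(p)}{r^n}\leqslant C(n)\,\frac{\vol B_R(p)}{R^n}\qquad\text{for }0<r\leqslant R.$$
\textup{(2)} There is $A=A(n,i_0,V_0)\geqslant1$ such that, for every $M\in\mathcal M_n(i_0,V_0)$, every $x\in M$, every $r\leqslant A^{-1}$ and every Lipschitz function $f$,
\begin{gather}
A^{-1}r^n\leqslant\vol B_r(x)\leqslant Ar^n,\label{AR}\\
\int_{B_r(x)}|f-f_{B_r(x)}|\leqslant Ar\int_{B_{Ar}(x)}|\nabla f|.\label{PI}
\end{gather}
Here $f_B$ denotes the mean of $f$ over $B$.
\end{theorem}

The closest earlier work known to us is that of Bangert and Emmerich \cite{BE} on the area growth of surfaces without conjugate points, which uses the Gauss--Bonnet formula. By the theorem of Grigor'yan and Saloff-Coste \cite{SC}, part (2) also gives parabolic Harnack inequalities and short-time Gaussian heat kernel bounds that are uniform on $\mathcal M_n(i_0,V_0)$.

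We now turn to boundaries and gluing loci. Let $M$ be a compact length space in which an open subset of full $\mathcal H^n$-measure is a smooth Riemannian $n$-manifold, and write $\vol=\mathcal H^n$. Let $\inj(x)$ be the supremum of the $r$ such that $\exp_x$ maps the open ball of radius $r$ diffeomorphically into the smooth part. At singular points put $\inj(x)=0$. Define
$$\iota(x)=\sup\{r\geqslant0:\ \inj\geqslant r\text{ on }B_r(x)\}.$$
This function is $1$-Lipschitz.

\begin{definition}
Let $A\geqslant1$, and let $\omega$ be a function with $\omega(t)\to0$ as $t\to0$. We write $M\in\mathcal S_n(A,\omega)$ if $\vol M\leqslant A$, if (\ref{AR}) and (\ref{PI}) hold for $r\leqslant A^{-1}$, and if $\vol\{\iota<t\}\leqslant\omega(t)$ for all $t>0$.
\end{definition}

For a manifold with smooth boundary, (\ref{minmax}) gives the Neumann spectrum. For manifolds glued along hypersurfaces it gives the Kirchhoff condition. As an example, fix one space in some $\mathcal S_n(A,\omega)$. Consider metrics that are uniformly bi-Lipschitz to it, are smooth on its smooth part, and have $\inj$ uniformly bounded below on each compact subset of that part. They all lie in a single class $\mathcal S_n(A',\omega')$.

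\begin{theorem}\label{T4}
Theorems \ref{T1} and \ref{T2} hold with $\mathcal S_n(A,\omega)$ in place of $\mathcal M_n(i_0,V_0)$, and with $\rho_0=\rho_0(n,A,\omega,k,\delta)$.
\end{theorem}

The operator (\ref{graph}) is not modified near the singular set. On the other hand, $\rho_0$ is found by compactness, so our results do not contain the explicit rates of \cite{BIK,Lu}.

\begin{remark}
The injectivity radius is needed for more than (\ref{AR}) and (\ref{PI}). On a flat torus $(T,g)$ take conformal metrics $w_i^2g$ with $1\leqslant w_i\leqslant2$. Let $w_i=1$ on finer and finer networks of segments, and let $w_i\to2$ in measure. With suitable networks these metrics converge to $g$ in the Gromov--Hausdorff sense, while their eigenvalues converge to $\lambda_k(T,g)/4$.
\end{remark}

\subsection*{Ideas of the proof}

A geodesic segment in $B_R(p)$ has length at most $2R$. We combine this with an inequality for the distance to $p$ along the segment, chosen to be sharp for Euclidean lines. Integration over all segments gives a linear inequality for $r\mapsto\vol B_r(p)$. This inequality obeys a maximum principle, which proves Theorem \ref{T3}(1). The Poincar\'e inequality then follows from a theorem of Semmes \cite{Se}.

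The energy estimates of \cite{BIK} need balls of radius $\rho$ to be almost Euclidean. We prove that this holds, in a weak sense, outside a set of small volume and at every small scale. First, the argument by which Burago and Ivanov proved the Hopf conjecture \cite{BI} shows that normed blow-up limits are Euclidean. It also produces maps to $\R^n$ whose differentials are orthogonal on average. Such a map could still have several sheets. We exclude this by showing that, in a limit, the sheets of one orientation either are absent or fill the whole space. This also gives convergence of the volume measures, the analogue of Colding's theorem \cite{Co}. Finally, a Lipschitz truncation based on (\ref{PI}) shows that the exceptional set does not affect the eigenvalues.

Theorem \ref{T3} is proved in Section 2. Section 3 studies the almost isometric maps, and Section 4 establishes flatness at small scales. Theorems \ref{T1}, \ref{T2} and \ref{T4} are proved in Section 5.

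\section{Volumes of small balls}

The Liouville measure $dv$ on the unit sphere bundle $SM$ is normalized so that each fibre has mass one. It is invariant under the geodesic flow $\Phi_t$, and $\int_{S_xM}\langle w,v\rangle^2dv=|w|^2/n$. The geodesic with initial vector $v$ is denoted by $\gamma_v$. For $s>1$ put
$$\kappa(s)=\int_{S^{n-1}}\Big(\frac{s|v_1|}{\sqrt{s^2-1}}-1\Big)_+dv.$$
This function is positive and decreasing.

\begin{lemma}\label{calib}
One has $n\int_1^\infty\kappa(s)s^{n-1}ds=1$. Under the assumptions of Theorem \ref{T3}\textup{(1)} with $R=1$, the function $V(r)=\vol B_r(p)$ satisfies
\begin{equation}\label{linear}
V(b)\leqslant\int_b^1\kappa(r/b)\,V'(r)\,dr+b\,V(2b)\qquad\text{for }0<b\leqslant\tfrac12.
\end{equation}
\end{lemma}

\begin{proof}
Call a maximal geodesic segment in $B_1(p)$ a chord. Every chord has length at most $2$. Indeed, a longer one would contain a minimizing segment of length greater than $2$ with both ends in $B_1(p)$. By Santal\'o's formula there is a measure $\mathfrak m$ on the set of chords such that
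$$\int_{SB_1(p)}h\,dv=\int\!\!\int h(\dot\gamma(t))\,dt\,d\mathfrak m(\gamma).$$

Along a chord write $r(t)=d(p,\gamma(t))$, and let $\ell_b$ be the time spent in $\{r\leqslant b\}$. Put $w(r)=r/\sqrt{r^2-b^2}$ for $r>b$. If the chord meets $\{r\leqslant b\}$, then $r$ runs through $(b,1)$ at least twice. Hence
\begin{align*}
2\sqrt{1-b^2}=2\int_b^1w(r)\,dr&\leqslant\int_{\{r>b\}}w(r)|\dot r|\,dt\\
&\leqslant 2-\ell_b+\int_{\{r>b\}}\big(w(r)|\dot r|-1\big)_+dt.
\end{align*}
Since $1-\sqrt{1-b^2}\leqslant b^2$, this gives
$$\ell_b\leqslant\int_{\{r>b\}}\big(w(r)|\dot r|-1\big)_+dt+2b^2.$$
For the other chords $\ell_b=0$, and the last term can be omitted. A chord that meets $\{r\leqslant b\}$ spends time at least $2b$ in $\{r\leqslant2b\}$, so these chords have measure at most $V(2b)/(2b)$.

Now integrate over all chords. Since $\dot r=\langle\nabla r,\dot\gamma\rangle$ and $|\nabla r|=1$, the mean of $(w(r)|\dot r|-1)_+$ over a fibre of $SM$ equals $\kappa(r/b)$. The coarea formula gives (\ref{linear}).

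For the first assertion take $b=1$ in $\R^n$, and consider a line at distance $\beta$ from the origin. Then $w(r)|\dot r|=\sqrt{(r^2-\beta^2)/(r^2-1)}$. If $\beta\geqslant1$, this is at most $1$. If $\beta<1$, it is greater than $1$, and
$$\int_{\{r>1\}}\big(w(r)|\dot r|-1\big)dt=\lim_{T\to\infty}\Big(2\sqrt{T^2-1}-2\sqrt{T^2-\beta^2}+\ell_1\Big)=\ell_1.$$
Integration over all lines gives $\nu_n=n\nu_n\int_1^\infty\kappa(s)s^{n-1}ds$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(1) Rescale so that $R=1$, and put $W(r)=r^n(2-\sqrt r)$. As $r\to0$ we have $V(r)=\nu_nr^n(1+O(r^2))$, so $V/W$ tends to $\nu_n/2$ from above. Therefore $V/W$ attains its maximum $m$ on $(0,1]$ at some point $b$.

Suppose that $b\leqslant1/2$. Then $\int_b^rV'\leqslant m\int_b^rW'$ for every $r\in[b,1]$. Since $\kappa$ is positive and decreasing, it follows that
$$\int_b^1\kappa(r/b)V'(r)\,dr\leqslant m\int_b^1\kappa(r/b)W'(r)\,dr.$$
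For $r\geqslant b$ we have $W'(r)\leqslant n(2-\sqrt b)r^{n-1}-\frac12\sqrt b\,r^{n-1}$. By Lemma \ref{calib},
$$\int_b^1\kappa(r/b)W'(r)\,dr\leqslant W(b)-c\,b^{n+1/2},\qquad c=\tfrac12\int_1^2\kappa(s)s^{n-1}ds>0.$$
Also $bV(2b)\leqslant m2^{n+1}b^{n+1}$. Since $V(b)=mW(b)$, inequality (\ref{linear}) forces $\sqrt b\geqslant2^{-n-1}c$.

In all cases, then, $b\geqslant b_0$ for some $b_0=b_0(n)>0$. Thus $m\leqslant b_0^{-n}V(1)$, and $V(r)\leqslant2b_0^{-n}r^nV(1)$ for all $r\leqslant1$.

(2) Part (1) with $R=i_0/3$ and Croke's lower bound give (\ref{AR}). The lower bound also bounds the diameter of $M$, so $M$ is Ahlfors $n$-regular with a controlled constant. Balls of radius less than $i_0$ are contractible, so $M$ is linearly locally contractible with a controlled constant.

Semmes' theorem (\cite{Se}; see also \cite[Theorem 1.5, Corollary 1.6]{BMW}) states that a closed connected orientable $n$-manifold with these two properties satisfies (\ref{PI}). The constants depend only on $n$ and on the constants in the two properties. If $M$ is not orientable, apply this to its orientation cover, which lies in $\mathcal M_n(i_0,2V_0)$, and project small balls to $M$.
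\end{proof}

It follows that $\mathcal M_n(i_0,V_0)\subset\mathcal S_n(A,\omega)$ for suitable $A$ and $\omega$ depending only on $n,i_0,V_0$. It remains to prove Theorem \ref{T4}. From now on we fix the class $\mathcal S=\mathcal S_n(A,\omega)$, and constants may depend on it.

\section{Almost isometric maps}

An \emph{expanding sequence} is a sequence of pointed spaces $(N_i,p_i)$, obtained from members of $\mathcal S$ by multiplying distances by factors tending to infinity, such that $\iota(p_i)\to\infty$ in $N_i$. For each $R$ and large $i$, the ball $B_R(p_i)$ is a smooth cell. We orient these balls compatibly.

By (\ref{AR}) we may pass to a subsequence and embed balls of radii tending to infinity in one proper metric space $Z$. There they converge to a proper geodesic space $(Y,p)$, and the volumes converge to a measure $\mu$ on $Y$. This measure satisfies (\ref{AR}) for all radii. In particular $Y$ has topological dimension at most $n$.

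\begin{definition}
A \emph{splitting} of an expanding sequence consists of smooth $n$-Lipschitz maps $F_i=(F_i^1,\dots,F_i^n)$ to $\R^n$ with $F_i(p_i)=0$, and smooth vector fields $T_i^1,\dots,T_i^n$. They are defined on balls around $p_i$ whose radii tend to infinity. We require that $\sup|\dv T_i^j|\to0$ and that
$$e_i=|DF_i\,DF_i^{\top}-I|+\sum_j|T_i^j-\nabla F_i^j|$$
satisfies $\int_{B_R(p_i)}e_i\to0$ for every $R$.
\end{definition}

Let $J_i=\det DF_i$ and $\Omega_i^\pm=\{\pm J_i>0\}$. Note that $|J_i|\to1$ in $L^1$ on each ball. We begin with three auxiliary lemmas.

\begin{lemma}\label{good}
Let $h_i\geqslant0$ satisfy $\int_{B_R(p_i)}h_i\to0$ for every $R$. There are sets $G_i\subset B_1(p_i)$ with $\vol(B_1(p_i)\setminus G_i)\to0$ such that
$$r_i^{-n}\int_{B_{Rr_i}(x_i)}h_i\to0\qquad\text{for all }x_i\in G_i,\ r_i\in(0,1],\ R>0.$$
If $h_i\geqslant e_i$, then $(F_i-F_i(x_i))/r_i$ and $r_iT_i^j$ form a splitting of $(r_i^{-1}N_i,x_i)$.
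\end{lemma}

\begin{proof}
Choose $R_i\to\infty$ and $\epsilon_i\to0$ with $\int_{B_{R_i+1}(p_i)}h_i\leqslant\epsilon_i^2$. Let $G_i$ be the set of $x\in B_1(p_i)$ such that $\int_{B_r(x)}h_i\leqslant\epsilon_ir^n$ for all $r\leqslant R_i$. The $5r$-covering lemma and (\ref{AR}) give $\vol(B_1(p_i)\setminus G_i)\leqslant C\epsilon_i$. The last assertion follows by scaling.
\end{proof}

\begin{lemma}\label{lift}
For every compact $K\subset Y$ there are continuous maps $g_i:K\to N_i$ with $\sup_Kd(g_i(y),y)\to0$.
\end{lemma}

\begin{proof}
Take a finite open cover of $K$ with mesh $\epsilon$ and multiplicity at most $n+1$, and map $K$ to its nerve. For large $i$, send each vertex of the nerve to a point of $N_i$ within distance $\epsilon$ of the corresponding set. Small balls of $N_i$ near $K$ are contractible. Hence this map extends over the skeleta, with each simplex going to a set of diameter at most $C(n)\epsilon$. Now let $\epsilon\to0$ slowly.
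\end{proof}

The next lemma is a form of Allard's strong constancy lemma \cite{Al}. The proof follows \cite{DR}.

\begin{lemma}\label{allard}
Let $u_i\geqslant0$ be bounded in $L^1(\R^n)$, with $\partial_ju_i=b_{ij}+\dv E_{ij}$. Suppose that $u_i$ and the measures $b_{ij},E_{ij}$ are supported in a fixed ball, that the $b_{ij}$ have bounded mass, and that the mass of $E_{ij}$ tends to zero. Then $\{u_i\}$ is precompact in $L^1$.
\end{lemma}

\begin{proof}
After mollifying at a sufficiently small scale, we may assume that all terms are smooth. Let $\mathsf N$ be the fundamental solution of the Laplacian. Then $u_i=f_i+g_i$, where
$$f_i=\sum_j\partial_j\mathsf N*b_{ij},\qquad g_i=\sum_j\partial_j\mathsf N*\dv E_{ij}.$$
Since $\nabla\mathsf N$ is locally integrable, $\{f_i\}$ is precompact in $L^1_{loc}$. The functions $g_i$ tend to zero as distributions. They also tend to zero in measure, by the Calder\'on--Zygmund weak $(1,1)$ estimate. Their negative parts satisfy $g_i^-\leqslant|f_i|$, so $g_i^-\to0$ in $L^1_{loc}$. For a smooth cutoff $\chi\geqslant0$ we get $\int\chi|g_i|=\int\chi g_i+2\int\chi g_i^-\to0$.
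\end{proof}

Now fix a splitting. Passing to a subsequence, we assume that $F_i$ converges locally uniformly to $F:Y\to\R^n$, and that $1_{\Omega_i^\pm}\vol\to\mu^\pm$. Then $\mu=\mu^++\mu^-$. For a regular value $z$ of $F_i$, let $\sigma^\pm_{i,z}$ be the counting measure of $F_i^{-1}(z)\cap\Omega_i^\pm$. We study these fibres as functions of $z$, as in the slicing method of Ambrosio and Kirchheim \cite{AK}. A \emph{test function} will mean a nonnegative Lipschitz function on $Z$ with compact support.

\begin{lemma}\label{fibres}
After passing to a subsequence, there are locally finite measures $\sigma_z^\pm$ on $Y$, defined for all $z\in\R^n$, with the following properties.

\textup{(1)} Each $\sigma^\pm_z$ is a sum of unit masses at points of $F^{-1}(z)$, with repetitions allowed. It depends continuously on $z$ in the vague topology, and $\mu^\pm=\int\sigma_z^\pm\,dz$.

\textup{(2)} For every test function $\phi$, the functions $z\mapsto\sigma^\pm_{i,z}(\phi)$ converge in $L^1(\R^n)$ to $u^\pm_\phi(z):=\sigma^\pm_z(\phi)$.

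\textup{(3)} The function $u^\pm_\phi$ is Lipschitz. If $\chi$ is a test function with $\chi\geqslant1$ on $\supp\phi$, then
\begin{equation}\label{gradu}
|\nabla u^\pm_\phi|\leqslant\Lip(\phi)\,u^\pm_\chi.
\end{equation}
For $\phi=(1-d(p,\cdot))_+$ one has $\Lip(u_\phi^\pm)\leqslant C(n,A)$.
\end{lemma}

\begin{proof}
Let $W_i^j$ be the vector field whose contraction with the volume form is
$$(-1)^{j-1}dF_i^1\wedge\dots\wedge\widehat{dF_i^j}\wedge\dots\wedge dF_i^n.$$
It is bounded and divergence free. It equals $\operatorname{sgn}(J_i)\nabla F_i^j$ wherever $DF_i$ is orthogonal. Put $T_i^{j\pm}=\frac12(T_i^j\pm W_i^j)$. Then $\dv T_i^{j\pm}\to0$ uniformly, and in $L^1$ on each ball
\begin{equation}\label{Tpm}
T_i^{j\pm}-1_{\Omega_i^\pm}\nabla F_i^j\to0,\qquad DF_i(T_i^{j\pm})-1_{\Omega_i^\pm}|J_i|\,\mathbf e_j\to0.
\end{equation}
Here $\mathbf e_j$ is the standard basis of $\R^n$.

By the area formula, $u_i(z)=\sigma^\pm_{i,z}(\phi)$ is the density of $(F_i)_*(\phi1_{\Omega_i^\pm}|J_i|\vol)$. For smooth $\psi$ on $\R^n$ we have $\int\dv\big((\psi\circ F_i)\phi T_i^{j\pm}\big)=0$. By (\ref{Tpm}) this says that
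$$\partial_ju_i=(F_i)_*\big((\langle\nabla\phi,T_i^{j\pm}\rangle+\phi\dv T_i^{j\pm})\vol\big)+\dv E_{ij},$$
where the mass of $E_{ij}$ tends to zero. Lemma \ref{allard} applies.

Take a countable family of test functions such that every test function is a uniform limit of members with supports in a fixed compact set. Along a subsequence, $\sigma^\pm_{i,z}(\phi)$ converges in $L^1$ and almost everywhere for each $\phi$ in the family. For almost every $z$, the measures $\sigma^\pm_{i,z}$ therefore have a vague limit $\sigma_z^\pm$. It is a locally finite sum of unit masses in $Y\cap F^{-1}(z)$. Approximation gives (2) for all test functions, and hence $\mu^\pm=\int\sigma_z^\pm dz$.

For a unit vector $\xi$ we have $|\sum\xi_jT_i^{j\pm}|\leqslant1_{\Omega_i^\pm}|J_i|$ up to a term that tends to zero in $L^1$. Passing to the limit in the formula for $\partial_\xi u_i$, we obtain $u^\pm_\phi\in W^{1,1}$ and (\ref{gradu}).

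Apply (\ref{gradu}) along a chain of cutoff functions, each at least one on the support of the previous one. Start from the bound $\|u^\pm_\chi\|_{L^1}\leqslant\int\chi\,d\mu$ for the outermost cutoff. At each step the Sobolev inequality improves the integrability from $L^q$ to $L^{q'}$, with $1/q'=1/q-1/(n+1)$. After $n+1$ steps we reach $L^\infty$, and one more step gives a Lipschitz bound. For $\phi=(1-d(p,\cdot))_+$ we may use radial cutoffs, so the bound depends only on $n$ and $A$.

Thus every $u^\pm_\phi$ has a continuous representative. Consequently $z\mapsto\sigma_z^\pm$ extends from a set of full measure to a vaguely continuous family on $\R^n$. Vague limits preserve the first property in (1).
\end{proof}

\begin{proposition}\label{gap}
There is $c_0=c_0(n,A)>0$ such that, for each choice of sign, either $\mu^\pm=0$ or $\mu^\pm(B_1(p))\geqslant c_0$.
\end{proposition}

\begin{proof}
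Put $S^\pm=\bigcup_z\supp\sigma_z^\pm$. These sets are closed, because the measures $\sigma^\pm_z$ are integer valued and continuous in $z$. Their union has full $\mu$-measure, so it equals $Y$. In particular every fibre of $F$ is discrete.

We claim that $S^+$ is open in $Y$. Let $y\in S^+$, and translate so that $F(y)=0$. Choose $t>0$ such that $y$ is the only zero of $F$ in $\overline B_{4t}(y)$, and put $m=\sigma_0^+(\{y\})\geqslant1$. Let $D\subset\R^n$ be a small closed ball around $0$, of radius $3n\tau$. By continuity, for $z\in D$ the restriction of $\sigma_z^+$ to $B_{3t}(y)$ consists of exactly $m$ unit masses, all in $B_t(y)$. This defines a continuous map $s$ from $D$ to the symmetric product $SP^m(Y)$. For $z\in\partial D$, the points of $s(z)$ have distance at least $3\tau$ from $y$, since $F$ is $n$-Lipschitz. In particular $3\tau<t$.

Suppose that $q\in Y\setminus S^+$ and $d(q,y)<\tau/2$. Choose $q_i\in N_i$ converging to $q$. Let $g_i$ be given by Lemma \ref{lift} for $K=\overline B_t(y)\cap Y$. The points occurring in $s(D)$ form a compact subset of $S^+$, so their images under $g_i$ avoid $q_i$ for large $i$. Let
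$$\pi_i:N_i\setminus\{q_i\}\to N_i\setminus B_\tau(q_i)$$
be the radial retraction. For large $i$, all points of $\pi_ig_is(z)$ lie in $\{\tau/3\leqslant d(\cdot,y)\leqslant2t\}$, where $F_i$ does not vanish. We obtain a continuous map
$$F_i\circ\pi_i\circ g_i\circ s:D\to SP^m(\R^n\setminus\{0\}).$$
On $\partial D$ the retraction has no effect. There this map is uniformly close, and hence homotopic, to the diagonal map $z\mapsto(z,\dots,z)$.

But the diagonal map on $\partial D$ is not null-homotopic. Indeed, the rational cohomology of a symmetric product is the invariant part of the cohomology of the Cartesian product. If $\alpha$ generates $H^{n-1}(\R^n\setminus\{0\};\mathbb Q)$, then the invariant class $\sum_l\mathrm{pr}_l^*\alpha$ pulls back to $m\alpha\ne0$. This contradiction proves the claim.

Since $Y$ is connected, $S^+$ is empty or equals $Y$. In the first case $\mu^+=0$. In the second case $p\in S^+$, so $u^+_\phi(F(p))\geqslant1$ for $\phi=(1-d(p,\cdot))_+$. By Lemma \ref{fibres}(3), $\mu^+(B_1(p))\geqslant\int u^+_\phi\geqslant c_0$. The other sign is treated in the same way.
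\end{proof}

\section{Flatness at small scales}

For a scalar or vector valued function $h$ and a unit vector $v$, write
$$D_th(v)=\frac{h(\gamma_v(t))-h(\gamma_v(0))}{t},\qquad D_0h(v)=dh(v).$$
Thus $D_th$ is the mean of $D_0h\circ\Phi_s$ over $s\in[0,t]$.

\begin{proposition}\label{normed}
Suppose that an expanding sequence converges to an $n$-dimensional normed space $Y$, with $p=0$. Then the norm is Euclidean, and $\mu$ is the Lebesgue measure. There is a splitting whose limit $F$ is the identity of $Y=\R^n$, and it has the following properties.

\textup{(1)} For all $t,R>0$, one has $D_0F_i-D_tF_i\to0$ in $L^2(SB_R(p_i))$.

\textup{(2)} Let Lipschitz functions $h_i$ converge locally uniformly to a smooth function $h$ on $\R^n$. Suppose that $|\nabla h_i|\leqslant|\nabla h|\circ F_i+o(1)$ locally uniformly. Then $\nabla h_i-DF_i^\top(\nabla h\circ F_i)\to0$ in $L^2$ on each ball.
\end{proposition}

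\begin{proof}
\emph{Step 1: the splitting.} This step adapts the argument of \cite{BI}. Denote the norm by $\|\cdot\|$. Let $|\cdot|$ be the Euclidean norm whose unit ball is the John ellipsoid inscribed in the unit ball of $\|\cdot\|$. Then $\|w\|\leqslant|w|$. By John's theorem there are finitely many unit vectors $\xi_a$ and numbers $c_a>0$ such that
$$|\langle\xi_a,w\rangle|\leqslant\|w\|,\qquad\sum c_a\,\xi_a\otimes\xi_a=I,\qquad\sum c_a=n.$$
Extend $\langle\xi_a,\cdot\rangle$ to a $1$-Lipschitz function on $Z$, and smooth its restriction to large balls of $N_i$. We obtain smooth $1$-Lipschitz functions $f_a=f_{a,i}$ that vanish at $p_i$ and converge to $\langle\xi_a,\cdot\rangle$. The maps $F_i=\sum c_af_a\xi_a$ are $n$-Lipschitz and converge to the identity.

Fix a test function $\phi$, regarded as a function on $SN_i$, and fix $t\in(0,1]$. Below, $o(1)$ refers to $i\to\infty$, and $C$ is independent of $t$. The mean of $\sum c_a(D_0f_a)^2$ over each fibre is at most $1$. The invariance of the Liouville measure therefore gives
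\begin{multline*}
\frac1t\int_0^t\!\!\int\phi\sum c_a(D_0f_a\circ\Phi_s-D_tf_a)^2dv\,ds+\int\phi\sum c_a(D_tf_a)^2dv\\
=\frac1t\int_0^t\!\!\int\phi\sum c_a(D_0f_a\circ\Phi_s)^2dv\,ds\leqslant\int\phi\,dv+Ct.
\end{multline*}
On the support of $\phi$ we have $\sum c_a(D_tf_a)^2=|D_tF_i|^2+o(1)$. Since geodesics of length $t$ are minimizing, also $|D_tF_i|\geqslant\|D_tF_i\|=1+o(1)$. Using $|\sum c_ab_a\xi_a|^2\leqslant\sum c_ab_a^2$, we conclude that
\begin{equation}\label{variance}
\frac1t\int_0^t\!\!\int\phi\,|D_0F_i\circ\Phi_s-D_tF_i|^2dv\,ds+\int\phi\,\big||D_tF_i|^2-1\big|\,dv\leqslant Ct+o(1).
\end{equation}
A second use of the invariance gives
$$\int\phi\,\Big(\big||D_0F_i|-1\big|+\big|\|D_0F_i\|-1\big|\Big)dv\leqslant C\sqrt t+o(1).$$
Since $t$ is arbitrary, the left side tends to zero. On each tangent space $D_0F_i$ is linear. It follows that $DF_iDF_i^\top\to I$ in $L^1$ on each ball, and that $\|\cdot\|=|\cdot|$.

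Geodesics of $N_i$ now converge to straight lines. So for fixed $\tau>0$ we have $D_\tau F_i\circ\Phi_s-D_tF_i\to0$, uniformly for $s\in[0,t]$ and on the support of $\phi$. Then (\ref{variance}) gives $\int\phi|D_0F_i-D_\tau F_i|^2dv\leqslant Ct+o(1)$, which proves (1).

Define
$$T_i^j(x)=n\int_{S_xN_i}D_\tau F_i^j(v)\,v\,dv.$$
For $\tau=0$ this formula gives $\nabla F_i^j$. By the invariance of the Liouville measure,
$$\dv T_i^j(x)=\frac n\tau\int_{S_xN_i}\big(D_0F_i^j\circ\Phi_\tau-D_0F_i^j\big)dv,$$
which is at most $2n^2/\tau$ in absolute value. Letting $\tau=\tau_i$ tend to infinity slowly, we obtain a splitting.

\emph{Step 2: the degree.} Apply Lemma \ref{fibres} to an arbitrary subsequence. Since $F$ is the identity, $\sigma_z^\pm=m^\pm\delta_z$ with integers $m^\pm\geqslant0$, which are constant by continuity. For large $i$, the number $m^+-m^-$ is the degree of $F_i|_{B_2(p_i)}$ over $0$.

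Let $g_i$ be given by Lemma \ref{lift} for the closed ball $K$ of radius $3$ in $\R^n$. The map $F_i\circ g_i$ converges to the identity, so it has degree one over $0$. All zeros of $F_i$ in $B_4(p_i)$ lie in the connected set $B_2(p_i)$, which is disjoint from $g_i(\partial K)$. The product formula for the degree gives $1=\deg(g_i,K,p_i)\,(m^+-m^-)$. Hence $|m^+-m^-|=1$.

\emph{Step 3: only one orientation occurs.} Suppose that $m^+\geqslant1$ and $m^-\geqslant1$. Let $G_i$ be given by Lemma \ref{good} for $e_i$. Since $\vol(\Omega_i^-\cap B_1(p_i))\to m^-\nu_n$, we can choose $x_i\in G_i\cap\Omega_i^-$. The function
$$r\mapsto r^{-n}\vol\big(\Omega_i^+\cap B_r(x_i)\big)$$
is continuous and vanishes for small $r$. Its value at $r=1$ tends to $m^+\nu_n$. Hence it equals $c_1=\frac12\min(c_0,\nu_n)$ at some $r_i\leqslant1$.

The sequence $(r_i^{-1}N_i,x_i)$ has a splitting by Lemma \ref{good}. In a limit of this sequence,
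$$\mu^+(B_1(p))\leqslant c_1\leqslant\mu^+(\overline B_1(p)).$$
This contradicts Proposition \ref{gap}. Therefore $m^++m^-=1$, and $\mu$ is the Lebesgue measure.

\emph{Step 4: proof of \textup{(2)}.} Take $0\leqslant\psi\in C_c^\infty(\R^n)$ and put $\zeta=\psi\nabla h$. On a sufficiently large fixed ball of $N_i$, the field $U_i=\sum(\zeta^j\circ F_i)T_i^j$ has compact support. Moreover $\dv U_i-(\dv\zeta)\circ F_i\to0$ in $L^1$. Therefore
$$\int\langle\nabla h_i,U_i\rangle=-\int h_i\dv U_i\longrightarrow-\int h\dv\zeta=\int\psi|\nabla h|^2.$$
The field $U_i$ differs from $DF_i^\top(\zeta\circ F_i)$ by a term that tends to zero in $L^1$. Now expand $\int(\psi\circ F_i)|\nabla h_i-DF_i^\top(\nabla h\circ F_i)|^2$. Each of the two squares has upper limit at most $\int\psi|\nabla h|^2$, and the mixed term tends to $-2\int\psi|\nabla h|^2$.
\end{proof}

Flatness at one scale passes to all smaller scales at most points.

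\begin{lemma}\label{down}
Suppose that an expanding sequence converges to $\R^n$. There are sets $G_i\subset B_1(p_i)$ with $\vol(B_1(p_i)\setminus G_i)\to0$ such that $(r_i^{-1}N_i,x_i)$ converges to $\R^n$ whenever $x_i\in G_i$ and $r_i\to0$.
\end{lemma}

\begin{proof}
Use the splitting of Proposition \ref{normed}. Let $Q_i$ be the set of points of $B_2(p_i)$ that have the same image under $F_i$ as some other point of $B_2(p_i)$. For $|z|<3$, let $n_i(z)$ be the number of preimages of $z$ in $B_4(p_i)$. Lemma \ref{fibres}(2) shows that $n_i\to1$ in $L^1$. Hence $\int_{Q_i}|J_i|\leqslant2\int|n_i-1|\to0$, and so $\vol Q_i\to0$.

Let $\{\xi_l\}$ be dense in $S^{n-1}$, and let $f_{l,i}$ be $1$-Lipschitz functions converging to $\langle\xi_l,\cdot\rangle$. By Proposition \ref{normed}(2), Lemma \ref{good} applies to
$$e_i+1_{Q_i}+\sum_l2^{-l}\big|\nabla(f_{l,i}-\langle\xi_l,F_i\rangle)\big|.$$
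This defines $G_i$. Let $(Y,F,\sigma_z^\pm)$ now denote a limit of the rescaled sequence, and put $\sigma_z=\sigma_z^++\sigma_z^-$.

The rescaled volume of $Q_i$ tends to zero on each ball. Hence $\sigma_z$ has mass at most one for almost every $z$, and by continuity for every $z$. By (\ref{gradu}), the function $z\mapsto\sigma_z(\phi)$ is then $\Lip(\phi)$-Lipschitz for every test function $\phi$. Every $y\in Y$ satisfies $\sigma_{F(y)}=\delta_y$. Taking $\phi=(R-d(y,\cdot))_+$ with $R$ large, we see that $F$ is a bijection onto $\R^n$ with $1$-Lipschitz inverse.

The rescaled functions $f_{l,i}-\langle\xi_l,F_i\rangle$, normalized to vanish at $x_i$, are uniformly Lipschitz. Their gradients tend to zero in $L^1$ on each ball, so by (\ref{PI}) they converge to zero. Thus every $\langle\xi_l,F\rangle$ is $1$-Lipschitz, and $F$ is an isometry.
\end{proof}

The following weak form of flatness is what the energy estimates require.

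\begin{definition}\label{flatdef}
A point $x$ is \emph{$\eta$-flat at scale $r$} if $\inj(x)>r$ and the following conditions hold.

(a) For every $1$-Lipschitz function $g$,
$$\int_{B_r(x)}|g(y)-g(x)|^2dy\leqslant\int_{|w|<r}|g(\exp_xw)-g(x)|^2dw+\eta r^{n+2}.$$

(b) For every unit vector $v\in T_xM$ and $l=0,1,2$,
$$\Big|\int_{B_r(x)}\langle\exp_x^{-1}y,v\rangle^l\,dy-\int_{|w|<r}\langle w,v\rangle^l\,dw\Big|\leqslant\eta r^{n+l}.$$
Here $dw$ is the Lebesgue measure of $T_xM$.
\end{definition}

\begin{lemma}\label{flatone}
Suppose that an expanding sequence converges to $\R^n$, and let $\eta>0$. Then the volume of the set of points of $B_1(p_i)$ that are not $\eta$-flat at scale $1$ tends to zero.
\end{lemma}

\begin{proof}
Consider the following functions of $x\in B_1(p_i)$:
\begin{align*}
\alpha_i(x)&=\int_{|w|<1}|F_i(\exp_xw)-F_i(x)-DF_i(w)|\,dw,\\
\beta_i(x)&=\int_{B_1(x)}|\exp_x^{-1}y-DF_i(x)^\top(F_i(y)-F_i(x))|\,dy.
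\end{align*}
By Proposition \ref{normed}(1), $\alpha_i\to0$ in $L^1$. For every convergent sequence $y_i$, Proposition \ref{normed}(2) applies to $h_i=\frac12d(\cdot,y_i)^2$, whose gradient at $x$ is $-\exp_x^{-1}y_i$. The resulting convergence is therefore uniform for $y_i\in B_2(p_i)$. By Fubini's theorem, $\beta_i\to0$ in $L^1$.

So $\alpha_i+\beta_i+e_i\to0$ uniformly outside sets whose volumes tend to zero. Let $x_i$ lie outside these sets, and pass to a subsequence with $x_i\to x$. The measures $\vol|_{B_1(x_i)}$ and $(\exp_{x_i})_*(dw|_{\{|w|<1\}})$ both converge to the Lebesgue measure on $B_1(x)$. With the Arzel\`a--Ascoli theorem this gives (a) for large $i$. The image of $\vol|_{B_1(x_i)}$ under $\exp_{x_i}^{-1}$ converges weakly to the Lebesgue measure on the unit ball, which gives (b).
\end{proof}

To apply these results we need normed tangent spaces in the limit. The class $\mathcal S$ is precompact by (\ref{AR}). Let $M_i\in\mathcal S$ converge to $X$ inside a compact space $Z$. After passing to a subsequence, the volumes converge to a measure $\mu$ satisfying (\ref{AR}), and the functions $\iota$ converge uniformly to a function on $X$, again denoted by $\iota$. The definition of $\mathcal S$ shows that $\iota>0$ almost everywhere.

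\begin{lemma}\label{limit}
The space $X$ is $n$-rectifiable, and $\mu=\mathcal H^n$. For almost every $x\in X$, the spaces $(r^{-1}X,x)$ converge to $\R^n$ as $r\to0$, and their Hausdorff measures converge to the Lebesgue measure.
\end{lemma}

\begin{proof}
For closed oriented manifolds, rectifiability is known from \cite{SW}. We give a local argument. Let $\iota(p)>4s$ and $p_i\to p$. Push the Liouville measure over $B_{2s}(p_i)$ forward by $v\mapsto\gamma_v|_{[0,s]}$. A subsequence of these measures converges to a measure $\Lambda$ on unit speed minimizing geodesics of $X$. Put $\bar\Lambda=\Lambda\otimes dt/s$ and $\mathrm{ev}(\gamma,t)=\gamma(t)$.

Let $\phi\geqslant0$ be continuous and supported in $B_s(p)$, and let $f$ be $1$-Lipschitz on $Z$. The invariance of the Liouville measure and the lower semicontinuity of energy give
$$\int\phi\circ\mathrm{ev}\,d\bar\Lambda=\int\phi\,d\mu,\qquad\int(\phi\circ\mathrm{ev})\,|(f\circ\gamma)'(t)|^2d\bar\Lambda\leqslant\frac1n\int\phi\,d\mu.$$
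Disintegrate $\bar\Lambda$ over $B_s(p)$ into probability measures $\pi_x$. Let $f_l$ be the distance functions to the points of a countable dense subset of $X$, and put $w_l=(f_l\circ\gamma)'(t)$. For almost every $x$ we have $\int w_l^2d\pi_x\leqslant1/n$ for all $l$, and $\sup_l|w_l|=1$ holds $\pi_x$-almost everywhere.

Suppose that the $w_l$ span a subspace of $L^2(\pi_x)$ with a finite orthonormal basis $\theta_1,\dots,\theta_m$. Then $w_l^2\leqslant\frac1n\sum\theta_j^2$ for every $l$. Taking the supremum and integrating gives $m\geqslant n$. So for almost every $x$ there is an $n$-tuple $f=(f_{l_1},\dots,f_{l_n})$ such that the law of $(f\circ\gamma)'(t)$ under $\pi_x$ lies in no linear hyperplane. This law gives positive mass to $n$ linearly independent cones $C_1,\dots,C_n$, with the vertex removed. The cones can be chosen from a fixed countable family.

Hence almost all of $B_s(p)$ is covered by countably many Borel sets $E$ on which $f$ and the cones are fixed. For each $j$, the measure $\mu|_E$ is absolutely continuous with respect to $\mathrm{ev}_*(1_{\{(f\circ\gamma)'\in C_j\}}\bar\Lambda)$. This means that $\mu|_E$ has $n$ independent Alberti representations. By Bate and Li \cite[Theorem 1.2]{BL}, a measure with such a decomposition and with positive and finite lower and upper $n$-densities is $n$-rectifiable.

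By Kirchheim's theorem \cite{Ki}, at almost every point $x$ of a rectifiable space of finite measure, $\mathcal H^n$ has density one and there is an approximate tangent space, which is an $n$-dimensional normed space. By (\ref{AR}) it is also the pointed Gromov--Hausdorff limit of $(r^{-1}X,x)$.

Suppose in addition that $\iota(x)>0$, and let $s_j\to0$. If $i(j)$ grows fast enough, then the spaces $s_j^{-1}M_{i(j)}$, with base points tending to $x$, form an expanding sequence. It has the same measured limits as $(s_j^{-1}X,x,s_j^{-n}\mu)$. By Proposition \ref{normed}, the norm is Euclidean and the measures converge to the Lebesgue measure. So $\mu$ has density one almost everywhere, and $\mu=\mathcal H^n$.
\end{proof}

\begin{proposition}\label{flat}
For every $\eta>0$ there is $r_0=r_0(\mathcal S,\eta)>0$ with the following property. If $M\in\mathcal S$ and $r<r_0$, then the points that are not $\eta$-flat at scale $r$ form a set of volume less than $\eta$.
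\end{proposition}

\begin{proof}
Otherwise there are $M_i\in\mathcal S$ and $r_i\to0$ whose sets $E_i$ of non-flat points have volume at least $\eta$. Pass to a limit $X$ as above, so that also $1_{E_i}\vol\to h\mu$ with $h\ne0$. Choose a Lebesgue point $x$ of $h$ such that $h(x)>0$, $\iota(x)>0$, and the conclusion of Lemma \ref{limit} holds.

A diagonal choice gives an expanding sequence $N_j=s_j^{-1}M_{i(j)}$ converging to $\R^n$, with $r_j'=r_{i(j)}/s_j\to0$. In $N_j$ we have $\vol(E_{i(j)}\cap B_1(p_j))\geqslant2\beta$ for some $\beta>0$. Let $G_j$ be as in Lemma \ref{down}. For large $j$ the set $E_{i(j)}\cap G_j$ has volume at least $\beta$. It is covered by at most $C(r_j')^{-n}$ balls of radius $r_j'$ with centres in it. So one centre $x_j$ satisfies
$$\vol\big(E_{i(j)}\cap B_{r_j'}(x_j)\big)\geqslant C^{-1}\beta\,(r_j')^n.$$
The sequence $((r_j')^{-1}N_j,x_j)$ converges to $\R^n$ by Lemma \ref{down}. This contradicts Lemma \ref{flatone}.
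\end{proof}

\section{Proof of Theorems \ref{T1}, \ref{T2} and \ref{T4}}

Let $M\in\mathcal S$ and fix $k$. Constants may now also depend on $k$. Test functions supported in disjoint balls show that $\lambda_k(M)\leqslant C$. By (\ref{AR}) and (\ref{PI}), the completion of the Lipschitz functions in the $W^{1,2}$-norm embeds compactly in $L^2$ \cite{HK}. Thus the numbers (\ref{minmax}) form the spectrum of a self-adjoint operator. Define
\begin{align*}
E_\Gamma(u)&=\frac{n+2}{\nu_n\rho^{n+2}}\sum_{d(x_a,x_b)<\rho}\mu_a\mu_b|u(x_a)-u(x_b)|^2,\\
E_r(f)&=\frac{n+2}{\nu_nr^{n+2}}\iint_{d(x,y)<r}|f(x)-f(y)|^2dx\,dy.
\end{align*}
The first of these is the quadratic form of $-\Delta_\Gamma$. We follow the scheme of \cite{BIK,Lu}, with one additional step: a Lipschitz truncation in the manner of \cite{AF}.

\begin{lemma}\label{trunc}
For all $B,\delta>0$ there is $L=L(\mathcal S,k,B,\delta)$ with the following property. Let $f:M\to\R^{k+1}$ be Lipschitz, with $\|f\|_{L^2}+\|\nabla f\|_{L^2}\leqslant B$. Then there are an $L$-Lipschitz map $g$ with $|g|\leqslant L$ and a Borel set $G$ such that
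$$g=f\text{ on }G,\qquad\|f-g\|_{L^2}\leqslant\delta,\qquad\int_{M\setminus G}|\nabla g|^2\leqslant\delta.$$
\end{lemma}

\begin{proof}
Let $H$ be the maximal function of $|f|+|\nabla f|$. We use the following standard consequences of (\ref{AR}) and (\ref{PI}); see \cite{HK}. First, $\|H\|_{L^2}\leqslant CB$ and $|f|\leqslant H$. Second,
$$|f(x)-f(y)|\leqslant Cd(x,y)\big(H(x)+H(y)\big).$$
Third, $\|f\|_{L^q}\leqslant CB$ for some $q=q(n,A)>2$.

Since $\sum_{m\geqslant0}4^m\vol\{H>2^m\}\leqslant CB^2$, for any $\delta'>0$ there is $m\leqslant1+CB^2/\delta'$ with $4^m\vol\{H>2^m\}\leqslant\delta'$. Put $G=\{H\leqslant2^m\}$. Extend $f|_G$ to a map $g$ whose supremum and Lipschitz constant are at most $C2^m$. Then
$$\int_{M\setminus G}\big(|g|^2+|\nabla g|^2\big)\leqslant C\delta',\qquad\int_{M\setminus G}|f|^2\leqslant CB^2(\delta')^{1-2/q}.$$
It suffices to take $\delta'$ small.
\end{proof}

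Note that $\nabla g=\nabla f$ almost everywhere on $G$. For a unit vector $c\in\R^{k+1}$ we write $g_c=\langle c,g\rangle$. In both bounds below the parameters are chosen in the same order. We first fix a small $\delta$, which determines $L$. We then choose $\eta$ with $(1+L^2)\eta\leqslant\delta$, and finally take $\rho+\varepsilon/\rho$ small.

\subsection*{Upper bound for $\lambda_k(\Gamma)$}

Choose $L^2$-orthonormal Lipschitz functions $f_0,\dots,f_k$ on whose span the Rayleigh quotient is at most $\lambda_k(M)+\delta$. Let $g$ be the truncation of $(f_0,\dots,f_k)$. Then
\begin{equation}\label{up1}
\|g_c\|_{L^2}\geqslant1-\delta,\qquad\|\nabla g_c\|_{L^2}^2\leqslant\lambda_k(M)+2\delta.
\end{equation}
Let $r<r_0(\eta)$, and let $U$ be the set of points that are $\eta$-flat at scale $r$. For $t\leqslant r$, the Cauchy--Schwarz inequality and the invariance of the Liouville measure give
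$$\int_{SU}|g_c(\gamma_v(t))-g_c(\gamma_v(0))|^2dv\leqslant\frac{t^2}{n}\|\nabla g_c\|^2_{L^2}.$$
In polar coordinates this becomes
$$\int_U\int_{|w|<r}|g_c(\exp_xw)-g_c(x)|^2dw\,dx\leqslant\frac{\nu_nr^{n+2}}{n+2}\|\nabla g_c\|_{L^2}^2.$$
Use Definition \ref{flatdef}(a) on $U$. On $M\setminus U$ use the Lipschitz bound, (\ref{AR}) and Proposition \ref{flat}. We obtain
\begin{equation}\label{up2}
E_r(g_c)\leqslant\|\nabla g_c\|^2_{L^2}+CL^2\eta\leqslant\lambda_k(M)+C\delta\qquad\text{for all }r<r_0(\eta).
\end{equation}
Let $u_c$ be the restriction of $g_c$ to the vertices. Then $|P^*u_c-g_c|\leqslant L\varepsilon$, and the triangle inequality gives
\begin{equation}\label{up3}
E_\Gamma(u_c)\leqslant\Big(1+\frac{2\varepsilon}\rho\Big)^{n+2}E_{\rho+2\varepsilon}(g_c)+CL^2\frac\varepsilon\rho.
\end{equation}
For small $\rho+\varepsilon/\rho$, the $u_c$ span a space of dimension $k+1$. The min-max principle yields $\lambda_k(\Gamma)\leqslant\lambda_k(M)+C\delta$. In particular $\lambda_k(\Gamma)\leqslant C$.

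\subsection*{Lower bound for $\lambda_k(\Gamma)$}

Put $r=\rho-2\varepsilon$. For $f\in L^2(M)$ define
\begin{gather*}
K(x,y)=\Big(1-\frac{d(x,y)^2}{r^2}\Big)_+,\qquad\theta(x)=\int K(x,y)\,dy,\\
If(x)=\frac1{\theta(x)}\int K(x,y)f(y)\,dy,\qquad q(x)=\frac{n+2}{\nu_nr^{n+2}}\int_{B_r(x)}|f(y)-f(x)|^2dy.
\end{gather*}
Then $\int q=E_r(f)$. By (\ref{AR}), $\theta$ is comparable to $r^n$. Hence $If$ is Lipschitz, and $|If-f|^2\leqslant Cr^2q$. Almost everywhere,
\begin{equation}\label{gradI}
\nabla If(x)=\frac1{\theta(x)}\int\nabla_xK(x,y)\big(f(y)-f(x)\big)dy+\frac{\nabla\theta(x)}{\theta(x)}\big(f(x)-If(x)\big).
\end{equation}
Since $|\nabla_xK|\leqslant2/r$, this gives $|\nabla If|^2\leqslant Cq$.

Suppose that $x$ is $\eta$-flat at scale $r$. Then $\nabla_xK(x,y)=2r^{-2}\exp_x^{-1}y$ for $y\in B_r(x)$. By Definition \ref{flatdef}(b), for every unit vector $v\in T_xM$,
\begin{gather*}
\theta(x)=\frac{2\nu_nr^n}{n+2}(1+O(\eta)),\qquad|\nabla\theta(x)|\leqslant C\eta r^{n-1},\\
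\int_{B_r(x)}\langle\exp_x^{-1}y,v\rangle^2dy=\frac{\nu_nr^{n+2}}{n+2}(1+O(\eta)).
\end{gather*}
Pair (\ref{gradI}) with $v$ and apply the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{sharp}
|\nabla If|^2\leqslant(1+C\eta)\,q\quad\text{at almost every $\eta$-flat point.}
\end{equation}

Let $u_0,\dots,u_k$ be orthonormal eigenvectors for $\lambda_0(\Gamma),\dots,\lambda_k(\Gamma)$, and put $f_l=P^*u_l$. By the triangle inequality, $E_r(P^*u)\leqslant(\rho/r)^{n+2}E_\Gamma(u)$ for every $u$. So $(If_0,\dots,If_k)$ is bounded in $W^{1,2}$ by a constant independent of $\delta$ and $\eta$, and it is within $C\rho$ of $(f_0,\dots,f_k)$ in $L^2$.

Let $g$ be its truncation. We estimate $|\nabla g_c|^2$ on three sets. At the flat points of $G$ we use (\ref{sharp}). At the non-flat points we use the bound $L$ and Proposition \ref{flat}. On $M\setminus G$ we use Lemma \ref{trunc}. For small $\rho+\varepsilon/\rho$ the result is
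\begin{equation}\label{low}
\Big\|g_c-\sum c_lf_l\Big\|_{L^2}\leqslant2\delta,\qquad\|\nabla g_c\|_{L^2}^2\leqslant\sum c_l^2\lambda_l(\Gamma)+C\delta.
\end{equation}
By (\ref{minmax}), $\lambda_k(M)\leqslant\lambda_k(\Gamma)+C\delta$.

\begin{proof}[Proof of Theorem \ref{T1} for the class $\mathcal S$]
The two bounds prove the assertion about eigenvalues, for all indices up to $k$. For the assertion about eigenvectors, take $u_k=u$ above. Apply the Gram--Schmidt process to the components of $g$ in (\ref{low}). We obtain orthonormal functions $h_0,\dots,h_k$ with
$$\|h_l-P^*u_l\|_{L^2}\leqslant C\delta,\qquad\|\nabla h_l\|^2_{L^2}\leqslant\lambda_l(M)+C\delta.$$
Let $N(t)$ be the number of eigenvalues of $M$ in $[0,t]$. Let $s_l(t)$ be the squared norm of the projection of $h_l$ to the span of the corresponding eigenfunctions. For $m\leqslant k$, Bessel's inequality gives $\sum_{l\leqslant m}s_l\leqslant\min(m+1,N)$. Moreover,
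$$\int_0^\infty\Big(\min(m+1,N(t))-\sum_{l\leqslant m}s_l(t)\Big)dt=\sum_{l\leqslant m}\big(\|\nabla h_l\|^2_{L^2}-\lambda_l(M)\big)\leqslant C\delta.$$
Subtracting the cases $m=k$ and $m=k-1$, we find
$$\int_0^\infty\big|s_k(t)-1_{\{t\geqslant\lambda_k(M)\}}\big|\,dt\leqslant C\delta.$$
The left side is the mean of $|\lambda-\lambda_k(M)|$ with respect to the spectral measure of $h_k$. So this measure has mass at most $C\sqrt\delta$ outside the $\sqrt\delta$-neighbourhood of $\lambda_k(M)$. Since $\delta$ is arbitrary, the assertion follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2} for the class $\mathcal S$]
Let $M_i\to X$. By Lemma \ref{limit}, the volume measures converge to $\mathcal H^n$. Fix $\delta$, and let $\Gamma$ be a graph on $X$ with $\rho+\varepsilon/\rho<\rho_0/4$.

We transfer $\Gamma$ to $M_i$. Choose $x_{a,i}\in M_i$ converging to $x_a$. Choose $\rho'<\rho$ close to $\rho$ and larger than every distance between vertices that is less than $\rho$. For large $i$, the $\rho'$-graph on $\{x_{a,i}\}$ has the same edges as $\Gamma$. Take compact subsets of the $V_a$ of almost full measure, and disjoint open neighbourhoods $U_a\subset B_\varepsilon(x_a)$ of them in $Z$. Assign $U_a\cap M_i$ to $x_{a,i}$, and assign the remaining points to a nearest vertex. The resulting cells lie in $B_{2\varepsilon}(x_{a,i})$, and for large $i$ their volumes are as close to $\mu_a$ as we wish.

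Theorem \ref{T1} for $\mathcal S$ therefore gives $\limsup_i|\lambda_k(M_i)-\lambda_k(\Gamma)|\leqslant\delta$. It follows that $\lambda_k(M_i)$ has a limit $\lambda_k^\infty$, and that $\lambda_k(\Gamma_{\varepsilon,\rho})\to\lambda_k^\infty$ as $\rho+\varepsilon/\rho\to0$.

It remains to identify this limit. Let $g$ be a Lipschitz function on $X$. By Lemma \ref{limit} and Rademacher's theorem in bi-Lipschitz charts, at almost every $x$ the blow-ups of $g$ are linear functions on $\R^n$ with slope $|\nabla g|(x)$. Dominated convergence gives
\begin{equation}\label{KS}
E_r(g)\to\int_X|\nabla g|^2d\mathcal H^n\qquad\text{as }r\to0.
\end{equation}
Inequality (\ref{up3}) uses only (\ref{AR}), so it holds on $X$. Applying it and (\ref{KS}) to a $(k+1)$-dimensional space of Lipschitz functions, we get $\lambda_k^\infty\leqslant\lambda_k(X)$.

Conversely, take the maps $g$ of (\ref{up1}) and (\ref{up2}) on the spaces $M_i$. They are uniformly bounded and uniformly Lipschitz, so a subsequence converges to a Lipschitz map $g:X\to\R^{k+1}$. For every unit vector $c$ and every $r<r_0(\eta)$, the limit satisfies
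$$\|g_c\|_{L^2}\geqslant1-\delta,\qquad E_r(g_c)\leqslant\lambda_k^\infty+C\delta.$$
Letting $r\to0$ and then $\delta\to0$ gives $\lambda_k(X)\leqslant\lambda_k^\infty$. Uniform continuity of $\lambda_k$ follows because $\mathcal S$ is precompact.
\end{proof}

This proves Theorem \ref{T4}. Theorems \ref{T1} and \ref{T2} follow from it by Theorem \ref{T3}(2).

\end{document}
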